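# A SHORT PROOF OF THE ORACLE BOUND FOR SPARSE DICTIONARY LEARNING FROM 1-BIT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the oracle inequality of Haupt, Sidiropoulos, and Giannakis for complexity penalized maximum likelihood estimation of a matrix from one bit per entry. We prove it with a single application of Markov's inequality, to the cube root of the likelihood ratio between a candidate and the oracle. The required moment bound comes from the arithmetic-geometric mean inequality for three numbers. No Bernstein inequality, variance estimate, or comparison of divergences is needed. The argument also halves the failure probability and gives a regularization threshold that does not depend on the noise.

***Index Terms***— 1-bit data, oracle inequalities, penalized likelihood, sparse dictionary learning

## 1. INTRODUCTION

Consider estimating a matrix $\mathbf X^*\in\mathbb R^{m\times n}$ when only the sign of a noisy copy of each entry is recorded. Haupt, Sidiropoulos, and Giannakis [1, Theorem 3.1] showed that penalized maximum likelihood attains, with high probability and up to constants, the best balance of squared error and complexity available in a countable class of candidates. How little is needed to prove this?

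We show below that one scalar inequality and one tail bound suffice. Together they bound the probability that any given candidate is selected, and the theorem follows by summing over the inaccurate candidates.

The observation model is related to that of 1-bit matrix completion [2]. The proof in [1] bounds the Bernoulli Kullback-Leibler (KL) divergence above and below, and bounds the variance of a log-likelihood ratio by that divergence. It then checks a moment condition and applies the Craig-Bernstein inequality twice. Soni, Jain, Haupt, and Gonella [3] later allowed missing entries and obtained bounds in expectation, using the Hellinger affinity method of Barron and Cover [4] and Li [5].

The affinity method also gives the shortest route to the high-probability theorem that we can assemble from earlier work. It takes four estimates:

1. A tail bound, uniform over the candidates, controls the Bhattacharyya divergence by a random log-likelihood ratio against the truth; see [6, Theorem 2.1], [7, Theorem II.3], or the recent [8].
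2. A second tail bound controls that ratio at the oracle, and the two events are intersected. One can use the $\chi^2$ divergence here; Foster, Block, and Misra [9] give a Hellinger bound with $\chi^2$ approximation error for finite classes.
3. The Bhattacharyya divergence is bounded below by a squared distance.
4. The $\chi^2$ divergence is bounded above by a squared distance.

Our approach compares each candidate directly with the oracle, so there is only one tail bound. Taking a *cube* root lets the resulting moment be bounded by a rational expression in which both squared distances already appear, with the right signs. Nothing remains to be converted.

The surrounding ideas are not new. Applying Markov's inequality to a power of a likelihood ratio is Chernoff's method [10], and the Kraft-weighted sum is from [4]. Such moments under a third distribution are familiar in the study of misspecified models [11, 12]. Our contribution is the three-factor splitting in Lemma 4.1, which we have not seen elsewhere, and the shorter proof it permits.

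Section 2 fixes the model. Section 3 states the theorem and its consequence for dictionary learning. The complete proof occupies Sections 4.1 and 4.2, and Section 4.3 shows separately that two noise conditions left implicit in [1] are necessary. Section 5 closes with a few comments.

## 2. PROBLEM FORMULATION

Fix $X_{\max}>0$ and let $I=[-X_{\max},X_{\max}]$. The entries of $\mathbf X^*$ lie in $I$, and we observe

$$Z_{i,j}=\mathbf 1_{\{W_{i,j}\le X^*_{i,j}\}},\qquad 1\le i\le m,\quad 1\le j\le n, \tag{1}$$

where the $W_{i,j}$ are iid with density $f$ and distribution function $F$. Write $P_a(z)=a^z(1-a)^{1-z}$ for the Bernoulli pmf with parameter $a$. The bits are independent, with $Z_{i,j}\sim P_{F(X^*_{i,j})}$, and the likelihood of a matrix $\mathbf X$ is

$$P_{\mathbf X}(\mathbf Z)=\prod_{i,j}P_{F(X_{i,j})}(Z_{i,j}).$$

Let $C_\ell=\inf_I f$, let $C_u\le\sup_I f$ be the Lipschitz constant of $F$ on $I$, and let $\kappa=\min_I F(1-F)$. Since $F$ is the integral of $f$,

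$$C_\ell|x-y|\le|F(x)-F(y)|\le C_u|x-y|,\qquad x,y\in I. \tag{2}$$

We assume

$$C_\ell>0,\qquad C_u<\infty,\qquad \kappa>0. \tag{3}$$

Only the first condition is displayed in [1, Theorem 3.1]. The other two are used in its proof, where $0<F(-X_{\max})\le F(X_{\max})<1$ is asserted and $\sup_I f$ enters the finite constant $c'$. Both follow from the first when $f$ is continuous on $\mathbb R$. They cost no generality, because the theorem is false whenever either fails (Proposition 4.1).

## 3. MAIN RESULT

Let $\mathcal X$ be a nonempty countable set of $m\times n$ matrices with entries in $I$, carrying positive penalties that satisfy the Kraft inequality

$$\sum_{\mathbf X\in\mathcal X}2^{-\mathrm{pen}(\mathbf X)}\le1. \tag{4}$$

The estimate, with ties broken arbitrarily and $\log$ the natural logarithm, is

$$\widehat{\mathbf X}\in\arg\min_{\mathbf X\in\mathcal X}\big\{-\log P_{\mathbf X}(\mathbf Z)+\lambda\,\mathrm{pen}(\mathbf X)\big\}. \tag{5}$$

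By (4), only finitely many penalties lie below any given level, so the minima in (5) and (6) are attained.

**Theorem 3.1.** *Assume (1), (3), and (4), and put $c=1/C_\ell^2$ and $c'=C_u^2/\kappa$. For every $\lambda\ge3\log2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac{\|\mathbf X^*-\widehat{\mathbf X}\|_F^2}{mn}\le c\left[\min_{\mathbf X\in\mathcal X}\left\{c'\,\frac{\|\mathbf X^*-\mathbf X\|_F^2}{mn}+\frac{\lambda\,\mathrm{pen}(\mathbf X)}{mn}\right\}+\frac{3\log(1/\delta)}{mn}\right]. \tag{6}$$

The theorem in [1] asserts this bound for some $c,c'$ and all $\lambda$ above some $\lambda_{\min}$, these constants depending only on $X_{\max}$ and the noise. It has probability $1-2\delta$, and the larger factor $2\lambda/\log2$ in place of $3$. It therefore follows from Theorem 3.1, with $\lambda_{\min}=3\log2$. Compared with the values computed in the proof in [1], our $c$ is smaller and our $c'$ is at most twice as large. The threshold found there grows like $1/\kappa$, whereas ours is universal.

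For dictionary learning we obtain the following version of [1, Corollary 3.1], by the same discretization idea.

**Corollary 3.1.** *Let $\mathbf X^*=\mathbf D^*\mathbf A^*$, where $\mathbf D^*$ is $m\times p$ and $\mathbf A^*$ is $p\times n$. Suppose the entries of $\mathbf D^*$, $\mathbf A^*$, and $\mathbf X^*$ are bounded in magnitude by $1$, $A_{\max}>0$, and $X_{\max}/2$, respectively. Put $L=1+\lceil4pA_{\max}\sqrt{mn}/X_{\max}\rceil$, and take grids of $L$ equally spaced points, endpoints included, in $[-1,1]$ and $[-A_{\max},A_{\max}]$.*

*Let $\mathcal X$ consist of the products $\mathbf{DA}$ with entries in $I$, where the entries of $\mathbf D$ lie on the first grid and the nonzero entries of $\mathbf A$ lie on the second. Using the sparsest such factorization, set*

$$\mathrm{pen}(\mathbf X)=2+(mp+\|\mathbf A\|_0)\log_2(pnL),$$

*where $\|\cdot\|_0$ counts nonzero entries. Under (1) and (3), for $\lambda\ge3\log2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

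$$\frac{\|\mathbf X^*-\widehat{\mathbf X}\|_F^2}{mn}\le\frac{c}{mn}\left[\frac{c'X_{\max}^2}{4}+2\lambda+\lambda(mp+\|\mathbf A^*\|_0)\log_2(pnL)+3\log\frac1\delta\right].$$

Up to a logarithm, the error per entry is thus of the order of the number of parameters per observed bit.

*Proof.* Summing over all pairs $(\mathbf D,\mathbf A)$ bounds the Kraft sum by $\frac14(1+\frac1{pn})^{pn}<1$. Round the entries of $\mathbf D^*$ and the nonzero entries of $\mathbf A^*$ to their grids. This does not increase the number of nonzero coefficients, and it moves each entry of the product by at most $2pA_{\max}/(L-1)\le X_{\max}/(2\sqrt{mn})$. The rounded product therefore lies in $\mathcal X$ and has squared error at most $X_{\max}^2/4$. Insert it in (6). □

## 4. A USEFUL LEMMA AND PROOF OF THEOREM 3.1

### 4.1. Lemma

The parameters $a$, $b$, and $r$ below will belong to the truth, a candidate, and the oracle, respectively.

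**Lemma 4.1.** *If $a,b,r\in(0,1)$ and $Z\sim P_a$, then*

$$\mathbb E\left[\left(\frac{P_b(Z)}{P_r(Z)}\right)^{1/3}\right]\le1+\frac13\left[\frac{(a-r)^2}{r(1-r)}-(a-b)^2\right].$$

*Proof.* Let $h=(a+b)/2$, so that $ab=h^2-(a-b)^2/4$. The three numbers $h$, $ab/h$, and $a^2/r$ have product $a^3b/r$. By the arithmetic-geometric mean inequality,

$$3a\left(\frac br\right)^{1/3}\le h+\frac{ab}h+\frac{a^2}r=3a+b-r-\frac{(a-b)^2}{4h}+\frac{(a-r)^2}{r}. \tag{7}$$

Adding the same inequality for $1-a$, $1-b$, $1-r$ gives

$$3\,\mathbb E\left[\left(\frac{P_b(Z)}{P_r(Z)}\right)^{1/3}\right]\le3-\frac{(a-b)^2}{4h(1-h)}+\frac{(a-r)^2}{r(1-r)},$$

and $4h(1-h)\le1$. □

### 4.2. Proof of Main Result

Let $\mathbf X^\circ$ attain the minimum in (6), and put

$$R=c'\|\mathbf X^*-\mathbf X^\circ\|_F^2+\lambda\,\mathrm{pen}(\mathbf X^\circ),\qquad d(\mathbf X)=\sum_{i,j}\big(F(X^*_{i,j})-F(X_{i,j})\big)^2.$$

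By (5), a fixed $\mathbf X\in\mathcal X$ can be selected only if $P_{\mathbf X}(\mathbf Z)/P_{\mathbf X^\circ}(\mathbf Z)\ge e^{\lambda(\mathrm{pen}(\mathbf X)-\mathrm{pen}(\mathbf X^\circ))}$. Markov's inequality for the cube root of this ratio gives

$$
\begin{aligned}
\Pr(\widehat{\mathbf X}=\mathbf X)
&\le e^{\lambda(\mathrm{pen}(\mathbf X^\circ)-\mathrm{pen}(\mathbf X))/3}\;\mathbb E\left[\left(\frac{P_{\mathbf X}(\mathbf Z)}{P_{\mathbf X^\circ}(\mathbf Z)}\right)^{1/3}\right]\\
&\le e^{\lambda(\mathrm{pen}(\mathbf X^\circ)-\mathrm{pen}(\mathbf X))/3}\;e^{(d(\mathbf X^\circ)/\kappa-d(\mathbf X))/3}\\
&\le 2^{-\mathrm{pen}(\mathbf X)}\,e^{(R-d(\mathbf X))/3}.
\end{aligned}\tag{8}
$$

The second line uses independence, Lemma 4.1 at each entry, and $1+t\le e^t$. The third uses (2) and $\lambda\ge3\log2$.

Sum (8) over the candidates with $d(\mathbf X)>R+3\log(1/\delta)$. By (4), the total is at most $\delta$. Hence, by (2), with probability at least $1-\delta$,

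$$C_\ell^2\,\|\mathbf X^*-\widehat{\mathbf X}\|_F^2\le d(\widehat{\mathbf X})\le R+3\log(1/\delta).$$

Dividing by $C_\ell^2mn$ gives (6). □

### 4.3. Necessity of the Noise Conditions

This subsection plays no part in the proof above. It shows that (3) excludes no noise distribution for which the theorem of [1] is true.

**Proposition 4.1.** *Assume only that $C_\ell>0$. Suppose there are constants $\lambda,c,c',c''>0$ such that, for all $m$, $n$, $\mathbf X^*$, and penalized classes $\mathcal X$ as above, with probability at least $1/2$,*

$$\|\mathbf X^*-\widehat{\mathbf X}\|_F^2\le c\min_{\mathbf X\in\mathcal X}\big\{c'\|\mathbf X^*-\mathbf X\|_F^2+\lambda\,\mathrm{pen}(\mathbf X)\big\}+c''. \tag{9}$$

*Then $C_u<\infty$ and $\kappa>0$.*

The conclusion of [1, Theorem 3.1] at $\delta=1/4$ has the form (9).

*Proof.* Write $M=X_{\max}$, and let $K(x,y)$ denote the KL divergence $\mathrm D(P_{F(x)}\|P_{F(y)})$. Fix $x\in I$ and an interior point $y\ne x$, so that $0<K(x,y)<\infty$. Choose $w\in\{-M/2,M/2\}$ with $|x-w|\ge M/2$. Both $F(w)$ and $1-F(w)$ are at least $C_\ell M/2$, so $K(x,w)\le B$, where $B=\log(2/(C_\ell M))>0$.

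Let $0<\rho<\min\{1,K(x,y)/B\}$. Take $m=1$ and $\mathbf X^*=(x,\dots,x)$. Use two candidates, each with penalty $1$: the row $\mathbf X_1=(y,\dots,y)$, and the row $\mathbf X_2$ obtained from $\mathbf X^*$ by changing $\lfloor\rho n\rfloor$ entries to $w$. By the weak law of large numbers,

$$\frac1n\log\frac{P_{\mathbf X_2}(\mathbf Z)}{P_{\mathbf X_1}(\mathbf Z)}\longrightarrow K(x,y)-\rho K(x,w)>0$$

in probability. Thus $\Pr(\widehat{\mathbf X}=\mathbf X_2)\to1$, and for large $n$ this event intersects the event (9). Bound the minimum in (9) by its value at $\mathbf X_1$, divide by $n$, and let $n\to\infty$. This gives $\rho M^2/4\le cc'(x-y)^2$, and therefore

$$\min\{1,K(x,y)/B\}\le4cc'(x-y)^2/M^2.$$

Consequently there are $C,\eta>0$, independent of $x$ and $y$, with $K(x,y)\le C(x-y)^2$ whenever $|x-y|\le\eta$. Pinsker's inequality $2(F(x)-F(y))^2\le K(x,y)$ [13], applied along short subintervals, shows that $F$ is Lipschitz on $I$.

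If $F(-M)=0$, then $K(-M,y)=-\log(1-F(y))\ge C_\ell(y+M)$, which contradicts the quadratic bound as $y\downarrow-M$. Symmetrically, $F(M)<1$. Hence $\kappa>0$. □

## 5. CONCLUSIONS

We end with three comments. First, (8) also bounds the mean error. Multiplying by $e^{d(\mathbf X)/3}$ and summing gives $\mathbb E\,e^{d(\widehat{\mathbf X})/3}\le e^{R/3}$, so Jensen's inequality and (2) yield $\mathbb E\|\mathbf X^*-\widehat{\mathbf X}\|_F^2\le cR$.

Second, although the theorem of [1] asks only for some threshold, ours can be lowered to $2\log2$, which is never above the value computed there. Replace (7) by

$$2a\sqrt{b/r}\le \frac{ab}{h}+\frac{ah}{r}=a+2h-r-\frac{(a-b)^2}{4h}+\frac{(a-r)(h-r)}{r},$$

and put $v=r(1-r)\le1/4$. Adding the complementary inequality and writing $h-r=(a-r)+(b-a)/2$ gives

$$2\,\mathbb E\sqrt{\frac{P_b(Z)}{P_r(Z)}}\le2-(a-b)^2+\frac{(a-r)^2}{v}+\frac{(a-r)(b-a)}{2v}\le2-\frac{(a-b)^2}{2}+\frac{(a-r)^2}{2v^2}.$$

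Section 4.2, with square roots, then gives (6) for every $\lambda\ge2\log2$, with $c=2/C_\ell^2$ and $c'=C_u^2/(2\kappa^2)$.

Finally, (7) holds for all positive $a,b,r$, so it can be summed over any finite alphabet. The terms $b-r$ still cancel, and the quadratic terms become the $\chi^2$ divergence and half the triangular discrimination. The same moment calculation is therefore available for the multilevel quantizers suggested in [1].

## 6. REFERENCES

[1] J. D. Haupt, N. D. Sidiropoulos, and G. B. Giannakis, "Sparse dictionary learning from 1-bit data," in *Proc. IEEE Intl. Conf. on Acoustics, Speech and Signal Processing*, 2014.

[2] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," online at: `arxiv.org/abs/1209.3672`.

[3] A. Soni, S. Jain, J. Haupt, and S. Gonella, "Noisy matrix completion under sparse factor models," online at: `arxiv.org/abs/1411.0282`.

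[4] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Information Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[5] J. Q. Li, *Estimation of Mixture Models*, Ph.D. thesis, Yale University, 1999.

[6] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Annals of Statistics*, vol. 34, no. 5, pp. 2180–2210, 2006.

[7] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," online at: `arxiv.org/abs/1712.10087`.

[8] J. Nembé, "Minimum description length estimation for stochastic processes: resolvability on path space," online at: `arxiv.org/abs/2612.45173`.

[9] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," in *Advances in Neural Information Processing Systems*, 2024.

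[10] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[11] B. J. K. Kleijn and A. W. van der Vaart, "Misspecification in infinite-dimensional Bayesian statistics," *Annals of Statistics*, vol. 34, no. 2, pp. 837–877, 2006.

[12] P. D. Grünwald and N. A. Mehta, "Fast rates for general unbounded loss functions: From ERM to generalized Bayes," online at: `arxiv.org/abs/1605.00252`.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
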